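# A polynomial time approximation scheme for multi-item uncapacitated lot-sizing with one-way substitution and aligned costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated lot-sizing with any number of items ranked by quality, where an item may replace every item of lower quality. We assume that costs are *aligned*: the cost of holding and downgrading a unit does not depend on when it is downgraded. This holds, for instance, when substitution is free and the items share their holding costs. Demands, production costs and setup costs are arbitrary nonnegative numbers. We prove that this problem has a deterministic polynomial time approximation scheme, and that it has no fully polynomial one unless P = NP. For every fixed $\varepsilon>0$, we also give an extended formulation of polynomial size that describes the convex hull of production and setup vectors, extended upward in the setups, up to a factor $1+\varepsilon$ in the setup variables. The proofs rest on a recursive partition of the item–period plane into regions of bounded complexity.

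**Keywords:** Lot-sizing; Product substitution; Approximation scheme; Extended formulation; Convex hull

## 1. Introduction

We consider a producer of $m$ items, ordered by quality, who must meet known demands over $n$ periods. A demand can be met by the requested item or by any better one. The aim is to minimize the sum of production, setup, holding and substitution costs.

For one item, this is the uncapacitated lot-sizing problem. It is solved by dynamic programming [18], and its convex hull is described by the $(l,S)$-inequalities [5]. For several items, Balakrishnan and Geunes [4] give a shortest path algorithm on a graph with $O(n^{m+1})$ arcs, and Geunes [10] uses a facility location heuristic. Hsu, Li and Xiao [11] prove strong NP-hardness for general substitution costs, and give dynamic programs and a heuristic.

Yaman [19] studies the polytope of the two-item problem in the production and setup variables, under a cost condition that makes the substitution variables unnecessary. She derives facets that generalize the $(l,S)$-inequalities and shows that, with the trivial facets, they describe the polytope for two periods but not for three. She proposes extended formulations based on dynamic programming, and larger numbers of items, as subjects for further work.

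We keep this cost regime and let $m$ be part of the input. We show that the problem and its convex hull can both be approximated to any fixed accuracy in polynomial time. We know of no earlier approximation scheme for this problem.

The closest approximation results concern planar location and geometric covering. Cohen-Addad, Pilipczuk and Pilipczuk [7] give a polynomial time scheme for facility location in undirected planar graphs. Their argument uses symmetric distances, whereas our goods move in one direction, both in time and in quality. The schemes of [14,15] for weighted covering take quasi-polynomial time.

Our algorithm adapts the dynamic program over polygons that Adamaszek and Wiese [2] introduced for rectangle packing; see also [1]. Their analysis loses a little at each of logarithmically many levels, and so needs polygons whose complexity grows with the input. We prove that constant complexity suffices. We borrow the paths that turn along large rectangles from [2], and the use of paths with few links from the fences of Mitchell [13] and Gálvez et al. [8]. One step is a randomized form of Baker's shifting [3], and another resembles the construction of a Rokhlin tower. To keep the losses from accumulating, we charge the cuts to a greedy sequence of segments that is fixed in advance.

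Section 2 gives the model and the results. Section 3 presents the dynamic program and derives the results from a partition theorem, which is proved in Section 4. Section 5 lists open questions. The hardness proof is in Appendix A.

## 2. The model and the main results

Let $V=\{1,\dots,m\}\times\{1,\dots,n\}$, with $mn\ge2$, be ordered componentwise. Item 1 has the highest quality. For $v=(i,t)$, let $d_v$, $\bar p_v$, $q_v$ and $h_v$ be the demand, unit production cost, setup cost and unit holding cost of item $i$ in period $t$. Let $c_v$ be the unit cost of downgrading item $i$ to item $i+1$ in period $t$. All data are nonnegative rationals, and initial and final stocks are zero. The costs are *aligned* if

$$c_{it}+h_{i+1,t}=h_{it}+c_{i,t+1}\qquad\forall\, i<m,\ t<n. \tag{1}$$

Condition (1) holds when holding costs depend only on the period and downgrading costs depend only on the item. For $m=2$, it is implied by the assumption of Theorem 1 in [19].

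We call $f\in V$ a *lot* when we view it as a production opportunity. Let $z_{fv}$ be the part of demand $d_v$ supplied by lot $f\le v$, let $x_f$ be the size of the lot, and let $y_f$ be its setup variable. The constraints are

$$\sum_{f\le v}z_{fv}=d_v,\qquad x_f=\sum_{v\ge f}z_{fv},\qquad 0\le z_{fv}\le d_vy_f,\qquad y_f\in\{0,1\}. \tag{2}$$

Let $X$ be the projection of (2) onto $(x,y)$ and let $P=\operatorname{conv}(X)$. For $m=2$, this is the polytope of [19]. Put $P^+=P+(\{0\}\times\mathbb R_+^V)$.

By (1), there are numbers $\pi_v$ with $\pi_{i,t+1}-\pi_{it}=h_{it}$ and $\pi_{i+1,t}-\pi_{it}=c_{it}$. A unit sent from $f$ to $v$ costs $\bar p_f+\pi_v-\pi_f$. With $p_f=\bar p_f-\pi_f$, the cost of a plan is therefore

$$\sum_v d_v\pi_v+px+qy. \tag{3}$$

Below, $0<\varepsilon\le1$ and $\kappa(\varepsilon)=2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$.

**Theorem 1.** *Given $p\in\mathbb Q^V$ and $q\in\mathbb Q^V_+$, a deterministic algorithm finds, in $(mn)^{\kappa(\varepsilon)}$ arithmetic operations, a plan $(x',y')\in X$ such that*

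$$px'+qy'\le px+(1+\varepsilon)qy\qquad\forall\,(x,y)\in X.$$

*In particular, the problem with aligned costs has a polynomial time approximation scheme.*

The last assertion holds because the first two terms of (3) have a nonnegative sum. Note that the error is relative to the setup costs alone.

**Theorem 2.** *From the demands alone, one can construct an extended formulation of size $(mn)^{\kappa(\varepsilon)}$ of a polyhedron $Q$ with*

$$\{(x,(1+\varepsilon)y):(x,y)\in P^+\}\subseteq Q\subseteq P^+.$$

Dividing the setup coordinates of $Q$ by $1+\varepsilon$ gives a relaxation whose integrality gap is at most $1+\varepsilon$ for all aligned costs. Approximate extended formulations for other lot-sizing sets appear in [17].

**Theorem 3.** *The problem is NP-hard, and has no fully polynomial approximation scheme unless P = NP, even with zero holding and downgrading costs and unit setup costs.*

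**Proof.** See Appendix A. □

## 3. The dynamic program

### 3.1. States and decisions

Fix an integer $k$. A *block* is a subset of $V$ that is a product of two intervals. A *state* is a pair $(U,H)$, where $U$ is a nonempty union of at most $k$ blocks and $H$ is a set of at most $4k^2$ lots. It represents the task of serving $U$ when the setups in $H$ have been paid. The initial state is $(V,\emptyset)$.

- If $|U|>1$, a *decision* chooses states $(U_1,H_1)$ and $(U_2,H_2)$ such that $U_1,U_2$ partition $U$. It pays $q_f$ for each $f\in(H_1\cup H_2)\setminus H$.
- If $U=\{v\}$ and $d_v>0$, a decision chooses a lot $f\le v$. It pays $d_vp_f$, and also $q_f$ if $f\notin H$. If $d_v=0$, there is a single decision, which pays nothing.

There are $(mn)^{O(k^2)}$ states and decisions, so a cheapest tree of decisions can be found in that many operations. A tree defines a plan, and it pays at least once for the setup of every lot that it uses. Hence $px'+qy'$ is at most the cost of the tree.

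### 3.2. From a partition of the plane to a tree of decisions

All segments and rectangles below are axis-parallel. A *box* is a set $[a,b)\times[a',b')$. A *$k$-partition* of a box $B$ is a finite binary tree of *regions* with root $B$, in which each region is a union of at most $k$ boxes and the two children of a region partition it.

A *corner* of a region is a boundary point near which the region is not a half-plane. A region has at most $4k^2$ corners. For an open rectangle $R$, let $\chi(R)$ be the number of lines that contain a segment of positive length lying both in $R$ and in the boundary of some region.

**Theorem 4.** *For each $0<\varepsilon\le1$ there is $k=2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$ with the following property. Let $\mathcal R$ be a finite family of open rectangles whose closures are disjoint and lie in the interior of a box $B$. Let them have positive weights $w(R)$ with sum $W$. Let $Y\subset B$ be a finite set that avoids their closures. Then $B$ has a $k$-partition in which each leaf contains at most one point of $Y$ and*

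$$\sum_{R\in\mathcal R}w(R)\chi(R)\le\varepsilon W.$$

**Proof of Theorem 1.** Take $k$ from Theorem 4 with accuracy $\varepsilon/5$. Fix $(x,y)\in X$. We construct a tree of decisions of cost at most $px+(1+\varepsilon)qy$.

Order the lots with $y_f=1$ by nondecreasing $p_f$. Assign each $v$ to the first of these lots with $f\le v$, if there is one. Every point with positive demand is assigned, and the variable cost of this assignment is at most $px$.

Let $V_f$ be the set assigned to $f$, and ignore lots for which it is empty. Since every lot below $v'$ is below $v$ when $v'\le v$,

$$v\in V_f,\quad f\le v'\le v\quad\Longrightarrow\quad v'\in V_f. \tag{4}$$

Define the *tile*

$$T_f=\bigcup_{v\in V_f}(f_1-0.4,\,v_1+0.4)\times(f_2-0.4,\,v_2+0.4).$$

By (4), the tiles are disjoint staircase polygons. Let $a_f$ and $b_f$ be the largest first and second coordinates in $V_f$. In $T_f$, place two *bars*,

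$$(f_1-0.1,\,a_f+0.1)\times(f_2-0.3,\,f_2-0.2),$$
$$(f_1-0.3,\,f_1-0.2)\times(f_2-0.1,\,b_f+0.1).$$

Give each bar weight $q_f+\eta$, for a small $\eta>0$. Apply Theorem 4 to the bars, with $Y=V$ and $B=[0,m+1)\times[0,n+1)$. Let $\chi_f$ be the sum of $\chi$ over the two bars of $f$. For small enough $\eta$,

$$2\sum_f q_f\chi_f\le\varepsilon\,qy. \tag{5}$$

Let $\mathcal F_f$ be the family of nonempty sets $V_f\cap A$, where $A$ ranges over the regions with no corner in $T_f$. This family is laminar and contains $V_f$. We claim that

$$|\mathcal F_f|\le1+2\chi_f. \tag{6}$$

Suppose that such a region $A$ separates two adjacent grid points of $V_f$. Then a side of $A$ passes between them, once both are shifted slightly up and to the right. This side cannot end in $T_f$, so it contains the whole intersection of its line with $T_f$. Call that intersection a *divider*. Each divider crosses a bar of $f$, so there are at most $\chi_f$ dividers.

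Two dividers cannot cross, because near a crossing their regions would be neither nested nor disjoint. The dividers therefore split the shifted points of $V_f$ into at most $\chi_f+1$ classes. By (4), two points of a class are joined in $V_f$, through their componentwise minimum, by a grid path that crosses no divider. Each member of $\mathcal F_f$ is thus a union of classes, and laminarity gives (6).

For each nonempty set $U=V\cap A$, where $A$ is any region, put

$$H(U)=\{f: V_f\cap U\ne\emptyset,\ V_f\cap U\notin\mathcal F_f\}.$$

If $f\in H(U)$, then $A$ has a corner in $T_f$. Hence $|H(U)|\le4k^2$ and $H(V)=\emptyset$. After we remove empty sets and repetitions, the states $(U,H(U))$ form a tree of decisions. At its leaves we use the assignment above.

Suppose that the setup of $f$ is paid at $(U,H(U))$. Then $V_f\cap U\in\mathcal F_f$, and either $U$ is a singleton or the decision splits $V_f\cap U$ properly. For each member of $\mathcal F_f$ this happens at most once. By (5) and (6), the tree costs at most $px+(1+\varepsilon)qy$. □

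### 3.3. The extended formulation

**Proof of Theorem 2.** We use the flow formulation of a dynamic program [12]. Introduce $\lambda_a\ge0$ for each decision $a$. For each state $s$, require

$$\sum_{a\text{ taken at }s}\lambda_a-\sum_{a\text{ creating }s}\lambda_a=\begin{cases}1&\text{if }s=(V,\emptyset),\\0&\text{otherwise.}\end{cases}$$

Let $x_f$ be the sum of $d_v\lambda_a$ over the decisions $a$ that assign a point $v$ to $f$. Require $y_f$ to be at least the sum of $\lambda_a$ over the decisions that pay for the setup of $f$. Let $Q$ be the projection onto $(x,y)$.

Given $\lambda$, grow a random tree by choosing each decision at the current state with probability proportional to $\lambda_a$. By induction on decreasing $|U|$, decision $a$ is used $\lambda_a$ times in expectation. Every tree gives a point of $P^+$, so $Q\subseteq P^+$.

Suppose that $(x,y)\in X$ but $(x,(1+\varepsilon)y)\notin Q$. Then a rational objective $(p,q)$ is smaller at this point than its minimum over $Q$. We have $q\ge0$, since $Q$ is upward closed in $y$. This contradicts the existence of the tree constructed in the proof of Theorem 1. Convexity and upward closure extend the inclusion from $X$ to $P^+$. □

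## 4. Proof of the partition theorem

We may assume that $\mathcal R\neq\emptyset$. After enlarging the rectangles slightly, we may also assume that no two sides are collinear. Put

$$\delta=\varepsilon/5,\qquad M=\lceil1/\delta\rceil,\qquad \rho=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad L=(22M)^{2\rho}+1.$$

Paths are rectilinear, and their segments are called *links*. All constants in $O(\cdot)$ are absolute.

We show that, at each scale of weights, every point can reach or encircle one of a few anchor points by a bounded number of cheap links. This yields cheap balanced cuts. The scarcity of anchors bounds the number of cuts that we need.

### 4.1. Combs and trajectories

We construct disjoint closed sets $C_1,C_2,\dots$, called *combs*. Among all segments disjoint from $C_1,\dots,C_{j-1}$, choose one that meets rectangles of maximum total weight. These rectangles are the *rungs* of $C_j$. Shift the segment slightly onto a line that contains no side of a rectangle. Then adjust its ends to lie on the outer sides of the first and last rungs.

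The resulting segment is the *wall* of $C_j$, and its ends are the *tips*. The comb $C_j$ is the union of the wall and the closed rungs. We continue until every rectangle is a rung. The total rung weights satisfy

$$w(C_1)\ge w(C_2)\ge\cdots,\qquad\sum_jw(C_j)=W.$$

Order each wall by increasing coordinate. Between each two consecutive rungs, choose a point of the wall, called a *door*. Choose the doors so that the perpendiculars to the walls through them are distinct and contain no wall and no side of a rectangle.

The boundary of a comb consists of two arcs from tip to tip, one on each side of the wall. We call them *banks*. They share the parts of the wall between rungs. A *gate* is a door together with one of the two banks.

Fix an initial sequence $C_1,\dots,C_N$. The *shot* from a gate leaves the door perpendicularly to the wall, on the side of its bank. It ends when it first meets one of these combs or $\partial B$. It never returns to its own comb.

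If the shot ends on a bank, follow that bank toward its first tip until a door or the tip is reached. This takes at most five links. If a door is reached, the *next gate* is that door with the opposite bank. Repeating this gives the *trajectory* $a_0=a,a_1,a_2,\dots$ of a gate $a$. It stops if it reaches a tip or $\partial B$. We also use $a_i$ for the door of that gate, and "trajectory" for the path traced.

We will declare some rungs *free*. The *cost* of a segment is the total weight of the rectangles it meets, omitting each free rung whose wall is collinear with the segment.

**Lemma 1.** *One can color some walls, and free rungs of total weight at most $3\delta W$, so that the following hold.*

1. *Every rung of a colored wall is free.*
2. *A rung of $C_j$ is free if, relative to $C_1,\dots,C_j$, a trajectory from the door just before it visits at least $\rho$ distinct walls, counting its own, and the first $\rho$ of these are uncolored.*

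**Proof.** Color each wall independently with probability $\delta$, and free exactly the rungs required. A door has two trajectories, which do not depend on the colors. So a rung is freed with probability at most $\delta+2(1-\delta)^\rho\le3\delta$. □

A *scale* $g$ is a power of two. The first scale lies in $(W,2W]$, each subsequent scale is half the previous one, and the last is at most $\min_Rw(R)$. At scale $g$, the combs with $w(C_j)\ge g$ are *active*. Let $N_g$ be their number. Unless stated otherwise, trajectories are taken relative to the active combs.

A segment is *cheap* if its cost is less than $g$. Segments in a bank or in $\partial B$ have cost zero. By the greedy choice of combs,

$$\text{a segment whose relative interior avoids the active combs is cheap.} \tag{7}$$

In particular, trajectories consist of cheap links. Also,

$$\sum_g gN_g=\sum_j\ \sum_{g\le w(C_j)}g\le2W. \tag{8}$$

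### 4.2. Parallel trajectories

Fix a scale. Two consecutive gates of a bank are *linked* if their shots end on the same bank and, together with the two bank arcs between them, bound a disk whose interior avoids all active combs. An unlinked pair of consecutive gates is a *break*, unless both shots end on $\partial B$.

**Lemma 2.** *There are $O(N_g)$ breaks.*

**Proof.** Consider the shots in one of the four directions. They are disjoint. Contract each active comb to a vertex, and contract the exterior of $B$, with $\partial B$, to another. This gives a loopless plane multigraph on $N_g+1$ vertices. Shots from consecutive gates are consecutive around their vertex, because no shot in the same direction ends on their bank.

Add bridges to make the graph connected. By Euler's formula, the sum over the faces of their length minus two is $2N_g-2$. The faces of length at least three therefore have at most $6N_g$ angles in total.

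Every other pair of consecutive shots bounds a face of length two. If they end on a comb, their gates are linked unless a tip lies on the boundary of this face. There are at most $2N_g$ such exceptions. □

Two gates $a,b$ of a bank are *equivalent* if all consecutive pairs from $a$ to $b$ are linked. If $a\ne b$, the disks of these pairs combine into a disk $D(a,b)$ whose interior avoids the active combs. Its boundary consists of the two shots, a *departure arc* and an *arrival arc*. Adjacent disks lie on opposite sides of their common shot, so the shots from $a$ to $b$ arrive in monotone order.

Gates $a,b$ are *parallel for $i$ steps* if $a_i$ and $b_i$ exist and $a_j,b_j$ are equivalent for all $j<i$. In that case, the trajectory of any gate between $a$ and $b$ stays between theirs. A door strictly between $a_i$ and $b_i$, with $i\geq 1$, is interior to the arrival arc of $D(a_{i-1},b_{i-1})$.

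A *hop* is a path between two doors of one of the following types, traversed in either direction:

- one step of a trajectory;
- initial parts of two shots, up to a common point;
- the arc of a bank between consecutive doors.

A hop has $O(1)$ links. They are cheap at the scale at which the hop is formed.

**Lemma 3.** *Let $a,b$ be parallel for $i$ steps. Every door between $a_i$ and $b_i$, inclusive, is joined by $i$ hops to a door between $a$ and $b$. The successive doors lie between $a_j$ and $b_j$ for $j=i,i-1,\dots,0$.*

**Proof.** It suffices to go back one step. From $a_i$ or $b_i$, reverse the last step of its trajectory. From any other door, shoot into $D(a_{i-1},b_{i-1})$. If the shot meets one of the two bounding shots, follow that shot back to its door. Otherwise it ends on the departure arc, and following the bank gives a door between $a_{i-1}$ and $b_{i-1}$. □

The next lemma lets us reuse hops formed at earlier scales.

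**Lemma 4.** *Let $l,r$ be parallel for $L$ steps. Let $u$ be a door strictly between $l_i$ and $r_i$, where $0<i<L$. Let $\sigma$ be a hop from $u$, formed at a scale at which the combs of $l_{i-1},l_i,l_{i+1}$ were active. Then, at the present scale, one of the following holds.*

1. *An initial part of $\sigma$ has cheap links and reaches the trajectory of $l$ or $r$ within its first $L$ steps.*
2. *All links of $\sigma$ are cheap, and $\sigma$ ends strictly between $l_j$ and $r_j$ for some $j$ with $|j-i|\le1$.*

**Proof.** Depending on the side on which it leaves $u$, the hop starts in $D(l_{i-1},r_{i-1})$ or in $D(l_i,r_i)$. It crosses neither of the two combs bordering this disk. So it stays in the closed disk until it meets a bounding shot. Each link of this part lies in a bank or has its relative interior inside the disk, and is cheap by (7).

If the hop meets no bounding shot, it ends at a door on one of the two arcs. That door lies on the trajectory of $l$ or $r$, or strictly between them. □

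### 4.3. Anchors

Let $\Gamma$ be the grid in the closure of $B$ formed by the lines containing the sides of $B$ and of the rectangles, together with the horizontal and vertical lines through all tips, doors and points of $Y$. All paths constructed above lie in $\Gamma$. A link is *admissible* if it is cheap or lies in the closure of a single rectangle.

**Lemma 5.** *One can free further rungs of total weight at most $\delta W$, and choose sets $Z_g$ of grid vertices, called anchors, such that*

$$\sum_g g|Z_g|=O(W) \tag{9}$$

*and the following holds for some $\Lambda=O(L^2)$. At scale $g$, every vertex of $\Gamma$ is joined in $\Gamma$, by at most $\Lambda$ admissible links, either to an anchor or to a simple cycle of at most $\Lambda$ cheap links that surrounds an anchor.*

**Proof.** We treat the scales in decreasing order. The set $Z_g$ consists of the corners of $B$, the active tips, the doors of all breaks, and all *special* doors created at this or an earlier scale.

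Whenever we create a special door at scale $g$, we will free rungs of weight less than $g$ and *charge* previously uncharged rungs of weight at least $Mg$. The scales at which the special doors are created therefore sum to at most $W/M$. This bounds the freed weight by $\delta W$. Together with (8) and Lemma 2, it also gives (9).

We maintain the following invariant.

> $(*)$ Each door next to a charged rung is joined to a special door by a chain of $O(L)$ hops, followed by a segment of a wall that meets only free rungs. The hops were formed at the scale of the charge. The chain has at most $8M$ visits to doors of the comb of this rung.

Every grid vertex reaches an active door, an active tip or a corner of $B$ by $O(1)$ admissible links. Indeed, move horizontally to a bank of an active comb or to $\partial B$, and follow it. So it suffices to treat the active doors, one at a time. Let $a$ be a gate at the current door.

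Call a point *close* if $O(L)$ cheap links join it to an anchor. We concatenate only a bounded number of such paths, so the constant is absolute. If the trajectory of $a$ stops within $L$ steps, then $a$ is close and we are done. Assume that it does not.

*The two extreme trajectories.* The gates parallel to $a$ for $L$ steps form an interval of its bank. Let $l$ and $r$ be its ends. We show that $r$ is close. The argument for $l$ is the same.

If no gate follows $r$, then $r$ is within five links of a tip. Otherwise let $r'$ be the gate following $r$. It is not parallel to $r$ for $L$ steps. If its trajectory stops within $L$ steps, then $r'$, and hence $r$, is close.

In the remaining case, there is $i<L$ such that $r,r'$ are parallel for $i$ steps but $r_i,r_i'$ are not equivalent. Then some door between $r_i$ and $r_i'$ belongs to a break or has a shot to $\partial B$. Lemma 3 joins this door to $r$ or $r'$, so $r$ is close.

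Thus all points on the first $L$ steps of the trajectories of $l$ and $r$ are close. We are done whenever $a$ reaches one of them by $O(L)$ cheap links.

*Two patterns.* Let $e_i$ be the index of the comb containing $a_i$. We claim that $e_1,\dots,e_{L-1}$ has a contiguous subsequence of one of two kinds:

- **(A)** it has at least $\rho$ distinct values, and its first or last term is its maximum;
- **(B)** its maximum occurs $22M$ times.

If (A) does not occur, then looking to both sides of a maximum shows that the whole sequence has fewer than $2\rho$ distinct values. If (B) does not occur, then a contiguous subsequence with $s$ distinct values has length at most $(22M)^s-1$. This follows by induction, splitting at the occurrences of the maximum. The two conclusions together contradict the choice of $L$.

*Case (A).* Let $e=e_i$ be the maximum, at one end of the subsequence. If a wall in the subsequence is colored, we can follow it to a tip at zero cost, and we are done. Assume that none is.

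From $a_i$, move forward along the wall through free rungs. If we reach $l_i$, $r_i$ or a tip, we are done. Otherwise we stop at a door $u$ strictly between $l_i$ and $r_i$, just before a rung $R$ that is not free.

Follow the trajectory from $u$ on the side facing the rest of the subsequence. Each shot crosses one of the disks between $l$ and $r$, and the next gate faces the following disk. By Lemma 4, either this trajectory meets that of $l$ or $r$, and we are done, or it visits all the walls of the subsequence in order.

In the latter case, it meets only combs of index at most $e$ during these steps. These steps are therefore the same relative to $C_1,\dots,C_e$. They visit at least $\rho$ distinct walls, all uncolored. By Lemma 1, $R$ is free, a contradiction.

*Case (B).* Let $e$ be the maximum. Call the middle $4M$ of its $22M$ occurrences *central*. There are $9M$ occurrences on each side of them.

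If the rungs between $a_i$ and $r_i$ weigh less than $g$ for some central $i$, then one cheap link joins these doors and we are done. Assume otherwise.

Let $s$ be the first central position. For a gate $b$ between $a_s$ and $r_s$, index its trajectory so that $b_s=b$. Choose $b$ nearest to $a_s$ such that the rungs between $a_i$ and $b_i$ weigh at least $g$ for every central $i$. Then $b\ne a_s$. Let $b^-$ be its neighbor toward $a_s$. For some central $j$, the rungs between $a_j$ and $b^-_j$ weigh less than $g$.

Choose $M$ central positions $i$ at which $a_i$ uses the same bank and $b_i$ lies in the same direction from $a_i$. For each of them, let $I_i$ be the shortest run of rungs, starting at $a_i$ and proceeding toward $b_i$, that has weight at least $g$. There are three possibilities.

1. **Two runs $I_i,I_{i'}$ with $i<i'$ share a rung.** Then the rungs between $a_i$ and $a_{i'}$ weigh less than $g$. The trajectory from $a_i$ to $a_{i'}$, closed along the wall, is a closed walk with $O(L)$ cheap links.

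   After a small perturbation, it crosses the walls $e_i,\dots,e_{i'-1}$ in this cyclic order, and cyclically consecutive walls are different. Recording signed crossings defines a homomorphism from the fundamental group of the plane minus the active tips to the free group on the active walls. The walk gives a nonempty reduced word, so it is not contractible.

   Hence the union of its links contains a simple cycle surrounding a tip. This cycle has $O(L^2)$ links, each contained in a cheap link, and we are done.

2. **Some run $I_i$ contains a charged rung.** One cheap link along the wall leads from $a_i$ to a door next to this rung. If this door is $l_i$ or $r_i$, we are done. Otherwise follow the chain in $(*)$.

   When the chain was formed, $C_e$ was active, and so were all combs of smaller index. Lemma 4 therefore applies to successive hops as long as the position stays strictly between the first and last of the $22M$ occurrences of $e$. The position changes by at most one per hop. Reaching either end would require $9M$ visits to $C_e$, which $(*)$ excludes.

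   Thus the chain either reaches the trajectory of $l$ or $r$ by cheap links, or is cheap throughout and leads to a special door. In both cases $a$ is close.

3. **The runs are disjoint and uncharged.** Charge their rungs, which weigh at least $Mg$. Free the rungs between $a_j$ and $b^-_j$, and make $a_j$ special. Now $a$ is close.

   To verify $(*)$, take a door next to a newly charged rung. It lies between $a_i$ and $b_i$ for some central $i$. Lemma 3 leads back to a door between $a_s$ and $b$. If this door is $b$, hop to $b^-$. Then follow the trajectory forward to position $j$, and move along the wall through free rungs to $a_j$. The backward and forward parts each visit $C_e$ at most $4M$ times. □

From now on, the set of free rungs is fixed. Its weight is at most $4\delta W$.

### 4.4. Cutting a cell

We call the bounded faces of $\Gamma$ *squares* and regard them as boxes. A *cell* is a set of squares that is connected through common edges. A *reflex corner* of a cell is a vertex with exactly three incident squares in the cell. A set of squares is *final* if it is a single square or lies in the closure of one rectangle of $\mathcal R$.

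A cell with at most $K$ reflex corners is a union of at most $K+1$ boxes: extend a vertical cut from each reflex corner. The complement of its interior has at most $K$ bounded components, because the leftmost of the lowest points of each is a reflex corner.

**Lemma 6.** *Let $A$ be a cell with at most $K$ reflex corners and at most $K$ points of $Z_g$ in its interior. Let two nonnegative weightings of its squares be given. Then $A$ can be partitioned into final sets and cells so that:*

1. *each nonfinal part has at most half of each weighting;*
2. *each nonfinal part has $O(\Lambda\sqrt K)$ reflex corners that are not reflex corners of $A$;*
3. *the new boundaries lie in $O(\Lambda\sqrt K)$ cheap segments.*

**Proof.** Choose a maximal family of disjoint simple cycles of $\Gamma$ in the interior of $A$, each having at most $\Lambda$ cheap links and surrounding an anchor. Let $S$ consist of the vertices on these cycles, the vertices on $\partial A$, and the anchors inside $A$. By Lemma 5 and maximality, every vertex inside $A$ reaches $S$ by at most $2\Lambda$ admissible links.

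We build a rooted forest. Delete one edge from each chosen cycle, and root the resulting path at an end. The other vertices of $S$ are roots. Then proceed in phases, cycling through the four directions. In each phase, consider every new vertex for which the segment in the current direction to the first previously included vertex is admissible. Attach it to its neighbor in that direction.

A phase adds at most one link to any root path, and four phases include all vertices that are one link away. So after $8\Lambda$ phases the forest contains all vertices of $A$. Each root path has $O(\Lambda)$ admissible links.

Let $G$ be the graph whose vertices are the squares of $A$, with two squares adjacent if they share an edge outside the forest. The edges of $G$ that cross the deleted cycle edges are bridges. Remove them, and let $G'$ be a component of what remains, in its natural drawing.

Every bounded face of $G'$ is simply connected and contains a grid vertex. It contains the root path of this vertex, and any chosen cycle that this path meets, together with the inside of that cycle. Hence it contains an anchor inside $A$ or a bounded component of the complement of the interior of $A$. So $G'$ has at most $2K$ bounded faces.

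Deleting leaves and suppressing vertices of degree two reduces $G'$ to a planar multigraph with $O(K)$ vertices. We now use two standard facts [6]. A planar graph on $N$ vertices has treewidth $O(\sqrt N)$. A graph of treewidth $t$ with nonnegative vertex weights has a set of at most $t+1$ vertices whose removal leaves components of at most half the total weight.

It follows that $G$ has treewidth $O(\sqrt K)$. Hence there are $O(\sqrt K)$ squares whose removal leaves components with at most half of each weighting.

Cut $A$ along the sides of these squares and along the root paths of their vertices. The unused forest edges form pendant or isolated trees, so omitting them from the cut does not merge any components. Each resulting part is thus a chosen square or has at most half of each weighting.

The cut has $O(\Lambda\sqrt K)$ links. All are admissible, since every single edge of $\Gamma$ is admissible. Each link that is not cheap lies in a closed rectangle. Make the squares of $A$ in each such rectangle a final part, and split what remains of the other parts into cells. This replaces the link by the four sides of the rectangle, which have cost zero. Statements 1 and 3 follow.

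A new reflex corner is a corner of one of these rectangles or of a chosen square, a bend of a root path, or a vertex where root paths merge. There are $O(\Lambda\sqrt K)$ such points, which proves statement 2. □

### 4.5. The recursion

**Proof of Theorem 4.** Let $K=\lceil\gamma\Lambda^2/\delta^2\rceil$ for a sufficiently large absolute constant $\gamma$. On reaching scale $g$, we ensure that every nonfinal cell has at most $K$ reflex corners and at most $K$ points of $Z_g$ in its interior. This holds for $B$ at the first scale, where no comb is active.

To pass from $g$ to $g/2$, apply Lemma 6 at scale $g$ as long as some nonfinal cell has more than $K$ points of $Z_{g/2}$ in its interior. The two weightings count these points and the reflex corners, each placed on one incident square of the cell. Every nonfinal part has at most

$$K/2+O(\Lambda\sqrt K)\le K$$

reflex corners, and at most half as many interior points of $Z_{g/2}$ as its parent.

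For each $j\ge0$, the cut cells whose number of such points lies in $(2^jK,2^{j+1}K]$ are therefore disjoint. So we make at most $2|Z_{g/2}|/K$ cuts at this scale. By (9), the total cost of the segments used at all scales is at most

$$\sum_g\frac{2|Z_{g/2}|}{K}\cdot O(\Lambda\sqrt K)\cdot g=O\!\left(\frac{\Lambda}{\sqrt K}\right)W\le\delta W.$$

At the last scale, cheap segments have cost zero. There we continue to apply Lemma 6, halving the numbers of squares and of old reflex corners, until all parts are final. Each final part contains at most one point of $Y$.

The parts of one cut are bounded by $O(K)$ lines, so any union of them is a union of $O(K^2)$ boxes. Splitting the parts off one at a time gives a $k$-partition with

$$k=O(K^2)=2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}.$$

Finally, each line counted by $\chi(R)$ contributes $w(R)$ to the cost of some cut segment, except possibly the line of its wall when $R$ is free. Thus

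$$\sum_Rw(R)\chi(R)\le4\delta W+\delta W=\varepsilon W.\qquad\square$$

## 5. Concluding remarks

For aligned costs, we have shown that lot-sizing with one-way substitution can be approximated arbitrarily well in polynomial time, for any number of items. The same accuracy is attained by a linear program of polynomial size whose constraints do not depend on the costs.

The exponent $\kappa(\varepsilon)$ is far too large for computation. It would be useful to know how small it can be, and how strong the formulation of Section 3.3 is for small $k$.

Our proof does not cover holding and downgrading costs that violate (1). The set of demands served by one lot then need not be a staircase, so two bars no longer control how often it is split. We do not know whether that case has a polynomial time approximation scheme.

## Appendix A. Proof of Theorem 3

We reduce from vertex cover in planar graphs, which is NP-hard [9]. By Schnyder's theorem [16], one can compute in polynomial time three rankings $r_1,r_2,r_3$ of the $N$ vertices of a planar graph with the following property. For every edge $uv$ and every other vertex $s$, there is $j$ with $r_j(s)>\max\{r_j(u),r_j(v)\}$.

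Write $r_j(uv)$ for this maximum. Take $m=n=N$, zero holding and downgrading costs, unit setup costs, and $\beta=2N^2$. Represent vertex $s$ by the lot $(r_1(s),r_2(s))$, with production cost $\beta^{2r_3(s)}$. All other lots have production cost $\beta^{2N+2}$.

For each edge $uv$, place demand $\beta^{-2r_3(uv)-1}$ at $(r_1(uv),r_2(uv))$. All other demands are zero. Different edges receive different points, since otherwise the ends of one would rank no higher than the other edge in all three rankings. All numbers have polynomial length.

Serving the demand of an edge from one of its ends costs at most $1/\beta$. Serving it entirely from other lots costs at least $\beta$. If $\tau$ is the size of a minimum vertex cover, the optimum therefore lies in $[\tau,\tau+1/4]$.

A plan within a factor $1+1/(2N)$ of the optimum costs less than $\tau+1$, and so determines $\tau$. This proves both assertions. □

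## References

[1] A. Adamaszek, S. Har-Peled, A. Wiese, Approximation schemes for independent set and sparse subsets of polygons, *Journal of the ACM* 66 (2019), Article 29.

[2] A. Adamaszek, A. Wiese, Approximation schemes for maximum weight independent set of rectangles, in: *Proceedings of FOCS*, 2013, pp. 400–409.

[3] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM* 41 (1994) 153–180.

[4] A. Balakrishnan, J. Geunes, Requirements planning with substitutions: Exploiting bill-of-materials flexibility in production planning, *Manufacturing & Service Operations Management* 2 (2000) 166–185.

[5] I. Barany, T.J. Van Roy, L.A. Wolsey, Uncapacitated lot-sizing: The convex hull of solutions, *Mathematical Programming Study* 22 (1984) 32–43.

[6] H.L. Bodlaender, A partial $k$-arboretum of graphs with bounded treewidth, *Theoretical Computer Science* 209 (1998) 1–45.

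[7] V. Cohen-Addad, Ma. Pilipczuk, Mi. Pilipczuk, A polynomial-time approximation scheme for facility location on planar graphs, arXiv:1904.10680, 2019.

[8] W. Gálvez, A. Khan, M. Mari, T. Mömke, M.R. Pittu, A. Wiese, A $(2+\varepsilon)$-approximation algorithm for maximum independent set of rectangles, arXiv:2106.00623, 2021.

[9] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science* 1 (1976) 237–267.

[10] J. Geunes, Solving large scale requirements planning problems with component substitution options, *Computers & Industrial Engineering* 44 (2003) 475–491.

[11] V.N. Hsu, C.L. Li, W.Q. Xiao, Dynamic lot size problems with one-way product substitution, *IIE Transactions* 37 (2005) 201–215.

[12] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* 38 (1990) 127–138.

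[13] J.S.B. Mitchell, Approximating maximum independent set for rectangles in the plane, in: *Proceedings of FOCS*, 2021.

[14] N.H. Mustafa, R. Raman, S. Ray, Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces, *SIAM Journal on Computing* 44 (2015) 1650–1669.

[15] Mi. Pilipczuk, E.J. van Leeuwen, A. Wiese, Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs, arXiv:1807.07626, 2018.

[16] W. Schnyder, Planar graphs and poset dimension, *Order* 5 (1989) 323–343.

[17] M. Van Vyve, L.A. Wolsey, Approximate extended formulations, *Mathematical Programming* 105 (2006) 501–522.

[18] H.M. Wagner, T.M. Whitin, Dynamic version of the economic lot size model, *Management Science* 5 (1958) 89–96.

[19] H. Yaman, Polyhedral analysis for the two-item uncapacitated lot-sizing problem with one-way substitution, *Discrete Applied Mathematics* 157 (2009) 3133–3151.
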